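# A short contraction proof for the relaxed-based matrix splitting method for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the convergence of the relaxed-based matrix splitting (RMS) method for the absolute value equations (AVEs) $Ax-B|x|=b$. For a splitting $A=Q-R$, put $\mu=\|Q^{-1}R\|$ and $\nu=\|Q^{-1}B\|$. Song and Song proved that the method converges for solvable AVEs if $\mu+\nu<1$ and the relaxation parameter satisfies $0<\tau<2(1-\mu)/(1-\mu+\nu)$. We prove this theorem, on the whole range of $\tau$, by two applications of the triangle inequality. Under its hypotheses, each step is a contraction in a maximum norm whose weights are $\tau$ and $\min\{\tau,2-\tau\}$. No eigenvalue analysis is needed. The same estimate gives an explicit error bound and, by Banach's theorem, the known existence and uniqueness of the solution.

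**Keywords** Absolute value equations · Relaxed-based matrix splitting method · Weighted maximum norm · Contraction · Convergence

**Mathematics Subject Classification** 65F10 · 65H10 · 90C30

## 1 Introduction

We are concerned with the absolute value equations (AVEs)

$$Ax-B|x|=b, \tag{1}$$

where $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ are given, and the absolute value is taken componentwise. These equations go back to Rohn (2004). For their connection with linear complementarity problems, see Mangasarian and Meyer (2006).

Many solvers for (1), or for its special case $B=I$, rest on a splitting of $A$. Examples are the Picard method (Rohn et al. 2014), the SOR-like method (Ke and Ma 2017), the fixed point iteration (FPI) method (Ke 2020) and the Newton-based matrix splitting method (Zhou et al. 2021). Song and Song (2023) unified them in the relaxed-based matrix splitting (RMS) method. Their main result, Theorem 4 of that paper, gives an interval of relaxation parameters on which the method converges, provided that (1) is solvable and the splitting satisfies a norm condition.

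Their proof bounds the two error norms by the powers of a $2\times2$ matrix $W$ and computes its characteristic polynomial. It then applies a root criterion of Young (1971), whose conditions are checked separately for $\tau\le1$ and $\tau\ge1$. Li, Chen and Han (2023) extended the method and removed the solvability assumption. They use the same spectral argument, together with a Neumann series and a separate proof of uniqueness. Li and Chen (2023) and Liu et al. (2024) treat related iterations in the same way.

Norm estimates have also been used for special cases. Ke and Ma (2017) work with a weighted Euclidean norm of the pair of errors, and Ke (2020) with an unweighted one. Both obtain smaller parameter ranges than the spectral argument does (see Liu et al. 2024). As we recall it, Li, Li and Dou (2023) use the unweighted maximum of the two errors for a shift-splitting variant. That choice also loses part of the range in general (Remark 2 below).

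In this paper, we recover the full theorem of Song and Song from one norm estimate. Weighted block-maximum norms are a classical tool for Gauss–Seidel-type iterations (Bertsekas and Tsitsiklis 1989, Chap. 3), and the convergence conditions are not new. Our contribution is an explicit pair of weights, depending on $\tau$ alone, with which the contraction estimate follows directly from the hypotheses.

Section 2 fixes the notation, and Sect. 3 recalls the method. Section 4 contains the proof and its consequences. Two examples follow in Sect. 5, and Sect. 6 concludes the paper.

## 2 Preliminaries

Throughout, $\|\cdot\|$ stands for the Euclidean norm of a vector and for the induced norm of a matrix. Since $\big||s|-|t|\big|\le|s-t|$ for real numbers $s$ and $t$, we have

$$\big\||x|-|\bar x|\big\|\le\|x-\bar x\|,\qquad x,\bar x\in\mathbb R^n. \tag{2}$$

For $0<\tau<2$, put

$$\sigma=\min\{\tau,2-\tau\}=1-|1-\tau|\in(0,1],$$

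and define a norm on $\mathbb R^n\times\mathbb R^n$ by

$$\|(u,v)\|_\tau=\max\{\tau\|u\|,\ \sigma\|v\|\}.$$

## 3 Relaxed-based matrix splitting method

Let $A=Q-R$ with $Q$ nonsingular, and let $\tau>0$. Starting from any $x^0,y^0\in\mathbb R^n$, the RMS method of Song and Song (2023) computes

$$\begin{cases}x^{k+1}=Q^{-1}(Rx^k+By^k+b),\\ y^{k+1}=(1-\tau)y^k+\tau|x^{k+1}|,\end{cases}\qquad k=0,1,2,\dots \tag{3}$$

We write this as $z^{k+1}=T(z^k)$, where $z^k=(x^k,y^k)$. A pair $(x,y)$ is fixed by $T$ exactly when $Ax-By=b$ and $y=|x|$. Hence the fixed points of $T$ are the pairs $(x^*,|x^*|)$ with $x^*$ a solution of (1).

Two choices of $Q$, each with a parameter $\omega>0$, have their own names.

- For nonsingular $A$, the choice $Q=A/\omega$ gives the relaxed-based Picard (RP) method. When $B=I$, it becomes the FPI method for $\omega=1$ and the SOR-like method for $\tau=\omega$.
- Let $A=D-L-U$, where the diagonal part $D$ is nonsingular and $L$, $U$ are strictly lower and upper triangular. For real $\gamma$, the choice $Q=(D-\gamma L)/\omega$ gives the relaxed-based AOR (RAOR) method.

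## 4 Convergence analysis

We first treat the general method and then specialize it. Put

$$\mu=\|Q^{-1}R\|,\qquad \nu=\|Q^{-1}B\|.$$

The convergence assertion below is Theorem 4 of Song and Song (2023), where solvability is a standing assumption.

**Theorem 1** *Let $x^*$ solve (1), and put $z^*=(x^*,|x^*|)$. Assume that*

$$\mu+\nu<1,\qquad 0<\tau<\frac{2(1-\mu)}{1-\mu+\nu}. \tag{4}$$

*Then the RMS method (3) converges to $z^*$ from every initial pair. More precisely,*

$$\|z^k-z^*\|_\tau\le q^k\|z^0-z^*\|_\tau,\qquad\text{where}\quad q=1-\sigma+\sigma\mu+\tau\nu<1.$$

*Proof* The two conditions in (4) give $\tau\nu<\tau(1-\mu)$ and $\tau\nu<(2-\tau)(1-\mu)$. Hence $\tau<2$ and $\tau\nu<\sigma(1-\mu)$, so that

$$p:=\mu+\frac{\tau\nu}{\sigma}<1,\qquad p\le q=(1-\sigma)+\sigma p<1.$$

For any two pairs $z$ and $\bar z$, write $(u,v)=z-\bar z$, $(u',v')=T(z)-T(\bar z)$ and $d=\|(u,v)\|_\tau$. By (3), (2) and the triangle inequality,

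$$\begin{aligned}
\tau\|u'\|&\le\mu\,\tau\|u\|+\tau\nu\|v\|\le p\,d,\\
\sigma\|v'\|&\le(1-\sigma)\,\sigma\|v\|+\sigma\,\tau\|u'\|\le(1-\sigma)d+\sigma p\,d=q\,d.
\end{aligned}$$

Therefore

$$\|T(z)-T(\bar z)\|_\tau\le q\,\|z-\bar z\|_\tau. \tag{5}$$

Taking $z=z^k$ and $\bar z=z^*=T(z^*)$ gives the result by induction on $k$. □

The derivation of (5) did not use $x^*$. This yields the stronger statement of Li, Chen and Han (2023, Corollary 2), in which solvability is a conclusion.

**Corollary 2** *Under (4), the AVEs (1) have exactly one solution for every $b$, and the RMS method converges to it.*

*Proof* Banach's fixed point theorem states that a contraction of a nonempty complete metric space into itself has exactly one fixed point. By (5), it applies to $T$. Hence (1) has exactly one solution, and Theorem 1 gives the convergence. □

**Remark 1** Song and Song (2023, Lemma 3) and Li, Chen and Han (2023, Corollary 2) state their conditions, for $\tau>0$, as

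$$\mu|1-\tau|<1,\qquad \tau\nu<(1-\mu)(1-|1-\tau|).$$

This form is covered as well. The second inequality forces the two factors on its right to have the same sign, and the first prevents both from being negative. Thus $\mu<1$ and $\tau\nu<(1-\mu)\min\{\tau,2-\tau\}$, which is (4).

**Remark 2** The weights are chosen so that the second estimate in the proof is a convex combination of $d$ and the bound $pd$ just obtained. The only thing left to check is $p<1$, and that is the hypothesis. With equal weights, the same two steps give the factors $\mu+\nu$ and $|1-\tau|+\tau(\mu+\nu)$. These reach only $\tau<2/(1+\mu+\nu)$, a strictly smaller range than (4) when $\mu>0$. We do not claim that $q$ is the best asymptotic rate; the spectral radius of $W$ may be smaller.

The results of Song and Song (2023, Theorems 5 and 10) for the two special methods now follow by substitution.

**Corollary 3** *Assume that $A$ is nonsingular and $\beta=\|A^{-1}B\|<1$. The RP method converges to the unique solution of (1) in each of the following cases:*

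(i) $0<\omega\le1$ *and* $0<\tau<2/(1+\beta)$;

(ii) $1<\omega<2/(1+\beta)$ *and* $0<\tau<2(2-\omega)/(2-\omega+\omega\beta)$.

*Proof* Here $\mu=|1-\omega|$ and $\nu=\omega\beta$. The sum $\mu+\nu$ equals $1-\omega(1-\beta)$ in case (i) and $\omega(1+\beta)-1$ in case (ii), so it is less than $1$. In each case the stated bound on $\tau$ is the one in (4), and Corollary 2 applies. □

**Corollary 4** *Let $D$ be nonsingular and $\omega>0$, and put*

$$\tilde\mu=\big\|(D-\gamma L)^{-1}[(1-\omega)D+(\omega-\gamma)L+\omega U]\big\|,\qquad \tilde\nu=\|(D-\gamma L)^{-1}B\|.$$

*The RAOR method converges to the unique solution of (1) provided that*

$$\tilde\mu+\omega\tilde\nu<1,\qquad 0<\tau<\frac{2(1-\tilde\mu)}{1-\tilde\mu+\omega\tilde\nu}.$$

*Proof* Apply Corollary 2 with $\mu=\tilde\mu$ and $\nu=\omega\tilde\nu$. □

## 5 Numerical examples

Both examples can be checked by hand. The first evaluates the factor $q$, and the second shows that the upper endpoint in (4) cannot be included.

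**Example 1** (Song and Song 2023, Example 1) Let $n=m^2$, $B=I$ and $A=\mathrm{tridiag}(-I,S,-I)$, where $S=\mathrm{tridiag}(-1,8,-1)\in\mathbb R^{m\times m}$. The matrix $A$ is symmetric, and Gershgorin's theorem shows that its eigenvalues are at least $4$. Hence $\|A^{-1}\|\le1/4$.

For the RP method with $(\omega,\tau)=(0.98,1.02)$, we have $\mu=0.02$, $\nu\le0.245$ and $\sigma=0.98$. Thus (4) holds, and

$$q\le0.02+0.98\cdot0.02+1.02\cdot0.245=0.2895$$

for every $m$. This is consistent with the size-independent iteration counts reported by Song and Song.

**Example 2** Let $\mu\ge0$ and $\nu>0$ satisfy $\mu+\nu<1$. Take $n=1$ and

$$Q=1,\qquad R=-\mu,\qquad B=-\nu,\qquad b=1+\mu+\nu,$$

so that $x^*=1$ solves (1). Put $\theta=\nu/(1-\mu)\in(0,1)$ and $\tau=2/(1+\theta)$, which is the upper endpoint in (4). Since $\mu\theta+\nu=\theta$ and $1-\tau-\tau\theta=-1$, the sequences

$$x^k=1+(-1)^k\theta>0,\qquad y^k=1+(-1)^k$$

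satisfy (3). They do not converge. Hence, for no such $\mu$ and $\nu$ can the interval in (4) be extended to the right without further information about the matrices.

## 6 Conclusions

Under the conditions (4) of Song and Song, one RMS step is a contraction in the norm $\max\{\tau\|u\|,\min\{\tau,2-\tau\}\|v\|\}$. This proves their theorem on its whole parameter range and supplies an explicit error bound. The comparison matrix, its characteristic polynomial, the root criterion and the limit $W^k\to0$ are no longer needed. Existence and uniqueness of the solution follow from the same estimate.

The weights do not depend on the splitting. They may therefore also be useful for variants in which the splitting changes from step to step.
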